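# Optimal dynamic cones over a finite horizon: A sharp threshold and exact error rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tightest dynamic cone containing a linear time-invariant system over a horizon $L$ can be computed from one noise-free trajectory. We ask when this cone also describes the system over the infinite horizon. We consider centers obtained by repeating a fixed set of basis poles $b$ times, with $b\to\infty$, and a fixed stable multivariable system with at least one pole outside this set. The critical horizon is $\tau b$, where $\tau$ is the peak group delay of the basis, whatever the system. For $L\ge\tau b+b^{1/3}\log b$, the computed radius has relative error $O(b^{-2})$. If $L/b$ converges to a value between the number of basis poles and $\tau$, the radius is exponentially too small and the true error of every optimal center is exponentially too large. We determine both rates exactly, in closed form for Laguerre bases. The center can diverge while the computed radius tends to zero, even for a unit delay.

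## 1 Introduction

A conic description of a system consists of a center $K$ and a radius $\gamma$ that bounds the gain of the difference between the system and $K$. It can be inserted directly into feedback theorems [1]. Building on [2,3], Koch, Berberich, Köhler and Allgöwer [4] showed that the tightest cone with a linearly parameterized center solves a semidefinite program (SDP) formed from a single trajectory. In their examples, additional basis functions reduce the radius considerably. The SDP, however, only sees a finite horizon. How many basis functions can a given horizon support?

For a fixed single-input single-output (SISO) system, the finite-horizon gain approaches the $H_\infty$-norm at the rate $O(L^{-2})$ [5,6]. In [4], this is transferred to a fixed integral quadratic constraint (IQC). The constants depend on the error system, so these bounds do not control a center of growing order that is optimized over the same horizon. Later methods certify dissipativity over the infinite horizon through different matrix inequalities [7,8]. For rational bases, the best infinite-horizon approximation rate is classical [9], and the bias of least-squares identification with a fixed basis and growing data is bounded in [10]. To our knowledge, the joint limit of basis size and horizon has not been studied for optimal IQCs.

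Two related transitions are known. The Taylor coefficients of the $b$-th power of a Blaschke factor with zero $\lambda\in(0,1)$ start to decay at the index $b(1+\lambda)/(1-\lambda)$, within a window of width $b^{1/3}$ [11]. The equilibrium problem that arises below for Laguerre bases opens a gap at the same ratio. It appears in unitary matrix models, see [12], which builds on work of Baik. These results suggest a time scale, but they do not describe the optimal value or the optimizers of the SDP.

In this paper, we describe both, for a fixed stable system and repeated basis poles. Sec. 3 links the SDP to an extremal problem for polynomials. Sec. 4 derives the exact exponential rates of the computed radius and of the true error of the computed center. Sec. 5 provides infinite-horizon guarantees above the threshold, and Sec. 6 evaluates the rates for a basis used in [4].

## 2 Problem Formulation

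### 2.1 Notation

Let $\mathbb D$ be the open unit disk and $\mathbb T$ the unit circle. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the norms on $\mathbb T$ with normalized measure. The Hardy space $H^2$ is spanned by the nonnegative powers of $z$. The projection onto it is $P_+$, and $P_-=I-P_+$.

For a stable system $E(z)=\sum_{j\ge0}e_jz^{-j}$, let $T_L(E)$ be the lower triangular block Toeplitz matrix with first block column $e_0,\dots,e_{L-1}$. Identifying an input with the vector polynomial $u(z)=\sum_{j<L}u_jz^{L-1-j}$ gives

$$\|T_L(E)\|=\max\{\|P_+(Eu)\|_2:\ \deg u<L,\ \|u\|_2\le1\}.\tag{1}$$

The letters $c,C$ denote positive constants that may depend on the system and the basis poles, but not on $b$, $L$ or the center.

### 2.2 Setup

Let $G$ be a real, rational and proper $p\times m$ transfer matrix with all poles in $\mathbb D$. Let $\chi$ be the monic least common denominator of its entries, and let $n=\deg\chi$.

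The basis poles are the roots of a real polynomial $d(z)=\prod_{i=1}^q(z-\lambda_i)$ with $q\ge1$ and $\lambda_i\in\mathbb D$. The admissible centers are

$$\mathcal K_b=\{N/d^b:\ N\in\mathbb R[z]^{p\times m},\ \deg N\le qb\}.$$

This covers the finite impulse response, Laguerre, Kautz and generalized orthonormal bases [9]. The basis $1,(z+\lambda)^{-1},\dots,(z+\lambda)^{-b}$ of [4] corresponds to $d=z+\lambda$. We define

$$d^\#(z)=\prod_{i=1}^q(1-\lambda_iz),\qquad\varphi=\frac d{d^\#},\qquad\delta(z)=\sum_{i=1}^q\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2},\qquad\tau=\max_{\mathbb T}\delta.$$

On $\mathbb T$, we have $|\varphi|=1$, and $\delta$ is the radial derivative of $\log|\varphi|$. It is also the group delay of the all-pass filter $1/\varphi$. Its mean is $q$, so $\tau\ge q$, with equality only for $d=z^q$.

**Assumption 1.** At least one pole of $G$ is not a root of $d$.

This is assumed throughout, since otherwise $G\in\mathcal K_b$ for large $b$. It implies $r:=\max_a|\varphi(a)|\in(0,1)$, where $a$ always ranges over the poles of $G$.

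### 2.3 Optimal Dynamic Cones

The cone with center $K$ and radius $\gamma$ is the IQC given by

$$M=\begin{pmatrix}\gamma^2I&0\\0&-I\end{pmatrix},\qquad\Psi=\begin{pmatrix}I&0\\-K&I\end{pmatrix}.$$

The system satisfies it over the horizon $L$ if and only if $\|T_L(G-K)\|\le\gamma$.

**Definition 2.** The *computed radius* and the *optimal radius* are

$$\gamma_{b,L}=\min_{K\in\mathcal K_b}\|T_L(G-K)\|,\qquad\gamma_b=\min_{K\in\mathcal K_b}\|G-K\|_\infty.$$

An *optimal center* $K_{b,L}$ is any minimizer of the first problem. Its *true error* is $\Gamma_{b,L}=\|G-K_{b,L}\|_\infty$.

For noise-free and persistently exciting data, the SDP in [4, Sec. 4] returns $\gamma_{b,L}$ and some $K_{b,L}$. Our $L$ is called $L-\nu$ there. Clearly,

$$\gamma_{b,L}\le\gamma_b\le\Gamma_{b,L}.\tag{2}$$

A center whose first $qb+1$ impulse response coefficients vanish is zero. By a dimension count, these coefficients can therefore be assigned freely, and $\gamma_{b,L}=0$ for $L\le qb+1$. For longer horizons, we

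- bound the quantities in (2) by one harmonic function in Sec. 3,
- determine how far they separate below $\tau b$ in Sec. 4,
- and show how closely they agree above $\tau b$ in Sec. 5.

## 3 Characterization via Weighted Polynomials

For $|z|\le1$ and $k\ge0$, let

$$M_{b,k}(z)=\max\{|d^\#(z)^bs(z)|:\ s\in\mathbb C[z],\ \deg s\le k,\ \|d^bs\|_\infty\le1\}.$$

For $t>q$, let $v_t$ be the largest subharmonic function on $\mathbb C$ with $v_t\le-\log|d|$ on $\mathbb T$ and $v_t\le(t-q)\log|z|+O(1)$ at infinity. On $\overline{\mathbb D}$, we set

$$h_t=-v_t-\log|d^\#|,\qquad H_t=\max_{\overline{\mathbb D}}h_t.$$

By Thm. A.1 in the Appendix, $h_t$ is continuous on $\overline{\mathbb D}$ and harmonic in $\mathbb D$. It does not depend on $G$.

**Lemma 3.** *Let $t>q$.*

**(i)** *If $k\le(t-q)b$, then $M_{b,k}\le e^{-bh_t}$. If $b\to\infty$ and $k/b\to t-q$, then $b^{-1}\log M_{b,k}\to-h_t$ uniformly on $\overline{\mathbb D}$.*

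**(ii)** *The minimum of $h_t$ is zero.*

**(iii)** *If $t\ge\tau$, then $h_t\equiv0$. If $t<\tau$, then $h_t(0)\ge c(\tau-t)^2$, with $c$ independent of $t$.*

**Proof.** **(i)** For admissible $s$, the function $b^{-1}\log|s|$ competes in the definition of $v_t$. This gives the inequality. For the limit, apply Thm. A.1 with $Q=-\log|d|/(t-q)$, so that $v_t=(t-q)V_Q$. Since $|d|^{-b}=e^{kQ+o(b)}$ uniformly on $\mathbb T$, we have $M_{b,k}=|d^\#|^b\Phi_ke^{o(b)}$.

**(ii)** By the maximum principle, $\max_{\overline{\mathbb D}}M_{b,k}=1$. Now use (i).

**(iii)** Let $v^\circ=-\log|d^\#|$ on $\overline{\mathbb D}$ and $v^\circ=t\log|z|-\log|d|$ outside. This function is continuous and harmonic off $\mathbb T$. Its radial derivative jumps by $t-\delta$ across $\mathbb T$. In the sense of distributions, $\Delta v^\circ$ is thus the measure $(t-\delta)\,|\mathrm dz|$ on $\mathbb T$.

If $t\ge\tau$, then $v^\circ$ is subharmonic, so $v_t\ge v^\circ$ and $h_t\le0$. With (ii), we obtain $h_t\equiv0$.

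Let $t<\tau$. The function $f=v^\circ-v_t$ is bounded, continuous and harmonic off $\mathbb T$. It equals $h_t(z)$ inside the disk, and hence $h_t(1/\bar z)$ outside. Thus $f\ge0$, and its mean over every circle centered at the origin is $h_t(0)$. Moreover, $\Delta f\le(t-\delta)\,|\mathrm dz|$.

Let $z_*$ maximize $\delta$ on $\mathbb T$. Since $\delta$ is smooth, we can take $w=c\sqrt{\tau-t}\le1/2$ such that $\delta-t\ge(\tau-t)/2$ on $\mathbb T\cap\{|z-z_*|\le w\}$. Choose a smooth $\beta\ge0$ supported in $|z-z_*|\le w$, equal to one for $|z-z_*|\le w/2$, and with $|\Delta\beta|\le Cw^{-2}$. Then

$$c(\tau-t)w\le\int_{\mathbb T}(\delta-t)\beta\,|\mathrm dz|\le-\int f\,\Delta\beta\,\mathrm dA\le\frac C{w^2}\int_{||z|-1|\le w}f\,\mathrm dA\le\frac Cw\,h_t(0).\qquad\square$$

For $K\in\mathcal K_b$, write $E=G-K$ and $F=\varphi^b\chi E$. The function $F$ is analytic on $\overline{\mathbb D}$. At a pole $a$ with $d(a)\ne0$, its value does not depend on the center:

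$$F(a)=\varphi(a)^b(\chi G)(a),\qquad(\chi G)(a)\ne0.\tag{3}$$

In particular, the maximum principle gives $\gamma_b\ge cr^b$.

**Lemma 4.** **(i)** *If $k=L-qb-n-1\ge0$, then every $K\in\mathcal K_b$ satisfies*

$$M_{b,k}(z)\,\|F(z)\|\le C\sqrt L\,\|T_L(E)\|,\qquad|z|\le1.$$

**(ii)** *Let $Z_\epsilon$ be the union of the circles of radius $\epsilon$ around the poles of $G$. There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $L\ge qb+2$,*

$$\gamma_{b,L}\le CL\epsilon^{-n}\max_{Z_\epsilon}|\varphi|^bM_{b,L-qb}.$$

**Proof.** **(i)** Let $s$ be admissible for $M_{b,k}$ and let $x$ be a unit vector. The input $u=d^b\chi sx$ has degree less than $L$, and $\|u\|_2\le\|\chi\|_\infty$. It cancels all poles of $E$, so $Eu=(d^\#)^bsFx$ is a polynomial of degree less than $L$. By (1), $\|Eu\|_2\le C\|T_L(E)\|$. Its values on $\overline{\mathbb D}$ have norm at most $\sqrt L\|Eu\|_2$. Maximizing over $s$ and $x$ proves the claim.

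**(ii)** Consider one entry $g$ of $G$. The first $L$ impulse response coefficients of the scalar centers form a subspace of $\mathbb R^L$ of dimension $qb+1$. For a real polynomial $R=d^bs=\sum_{j\le L-2}R_jz^j$, the functional

$$e\mapsto\sum_jR_je_{j+1}=\frac1{2\pi i}\oint_{\mathbb T}R(z)e(z)\,\mathrm dz$$

vanishes on this subspace. These polynomials form a space of dimension $L-qb-1$, so they represent the whole orthogonal complement. The Euclidean distance of $(g_0,\dots,g_{L-1})$ from the subspace is therefore the maximum of $|\frac1{2\pi i}\oint Rg\,\mathrm dz|$ over such $R$ with $\|R\|_2\le1$.

These $R$ satisfy $\|R\|_\infty\le\sqrt L$, and hence $|R|\le\sqrt L\,|\varphi|^bM_{b,L-qb}$ in $\mathbb D$. We move the contour to $Z_\epsilon$, where $|g|\le C\epsilon^{-n}$. Finally, we fit each entry by least squares and use $\|T_L(E)\|\le\sum_{j<L}\|e_j\|$, which costs another factor $C\sqrt L$. $\square$

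Part (i) tests the cone only with inputs that bring the error system back to rest within the horizon. By part (ii), these inputs already determine the computed radius on the exponential scale.

## 4 Optimal Cones over Short Horizons

**Theorem 5.** *Let Assumption 1 hold, let $b\to\infty$, and let $L/b\to t\in(q,\infty)$. Put $r_t=\max_a|\varphi(a)|e^{-h_t(a)}$. Then, for every choice of optimal centers,*

$$\gamma_{b,L}^{1/b}\to r_t,\qquad\gamma_b^{1/b}\to r,\qquad\Gamma_{b,L}^{1/b}\to r_te^{H_t}.$$

**Proof.** Let the pole $a$ attain $r_t$, so that $d(a)\ne0$, and take $K=K_{b,L}$. Lem. 3(i) and Lem. 4(i) give

$$\|F(z)\|\le\gamma_{b,L}\,e^{bh_t(z)+o(b)}\quad\text{uniformly on }\overline{\mathbb D}.\tag{4}$$

Evaluating at $a$ and using (3) shows $\liminf\gamma_{b,L}^{1/b}\ge r_t$. Conversely, Lem. 4(ii) gives $\limsup\gamma_{b,L}^{1/b}\le\max_{Z_\epsilon}|\varphi|e^{-h_t}$. Letting $\epsilon\to0$ proves the first limit.

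On $\mathbb T$, we have $\|F\|=|\chi|\,\|E\|$, and $\chi$ has no zeros there. Hence (4) implies $\limsup\Gamma_{b,L}^{1/b}\le r_te^{H_t}$.

Suppose that $\Gamma_{b,L}^{1/b}\le r_te^{H'}$ along a subsequence, for some $H'<H_t$. Together with (4), this yields

$$b^{-1}\log\|F\|\le\log r_t+\min(h_t,H')+o(1)\quad\text{uniformly on }\mathbb T.$$

Let $\mu_a$ be the Poisson measure of $a$. Since $\log\|F\|$ is subharmonic, (3) gives in the limit

$$\log|\varphi(a)|\le\log r_t+\int\min(h_t,H')\,\mathrm d\mu_a<\log r_t+h_t(a)=\log|\varphi(a)|.$$

The second inequality is strict because $h_t>H'$ on an arc. This contradiction proves the third limit.

The second limit follows from (2) by taking $t>\tau$, where $h_t\equiv0$. $\square$

**Corollary 6.** *If $t\ge\tau$, the three rates in Thm. 5 coincide. If $q<t<\tau$, then*

$$r_t<r<r_te^{H_t}.$$

*For each $t\in(q,\tau)$, there is a stable SISO system of order two for which $\gamma_{b,L}\to0$ and $\Gamma_{b,L}\to\infty$ exponentially.*

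**Proof.** The first statement follows from Lem. 3(iii). For $t<\tau$, Lem. 3 shows that $h_t$ is nonconstant with minimum zero. Hence $0<h_t<H_t$ in $\mathbb D$, which gives both inequalities.

Take $z_0\in\mathbb T$ with $h_t(z_0)=0$. As $a\to z_0$, we have $|\varphi(a)|e^{H_t-h_t(a)}\to e^{H_t}>1$. Thus $G=1/((z-a)(z-\bar a))$ has the stated property for $a\in\mathbb D$ close to $z_0$. $\square$

**Remark 7.** The limit of the true error uses optimality only through $\|T_L(G-K)\|\le e^{o(b)}\gamma_{b,L}$. It therefore also holds for centers that are optimal up to a subexponential factor. One such center is the least-squares fit to the first $L$ impulse response coefficients.

The computed radius already fails when $L$ is short of $\tau b$ by a lower-order term.

**Proposition 8.** *Let Assumption 1 hold. For all $b\ge1$ and $L\le\tau b$,*

$$\gamma_{b,L}\le Cb^{n+1}e^{-c(\tau b-L)^2/b}\,\gamma_b.$$

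*In particular, if $L\le\tau b-\sqrt b\log b$, then $\gamma_{b,L}/\gamma_b\to0$ faster than any power of $b$.*

**Proof.** We may assume $L\ge qb+2$. Put $t=L/b$ and $\epsilon=\epsilon_0/b$. On $Z_\epsilon$, we have $|\varphi|^b\le(r+C/b)^b\le Cr^b\le C\gamma_b$. Harnack's inequality and Lem. 3(iii) give $h_t\ge c(\tau-t)^2$ there. The claim follows from Lem. 3(i) and Lem. 4(ii). $\square$

For Laguerre bases, the rates are explicit. A negative basis pole is reduced to a positive one by the substitution $z\mapsto-z$.

**Proposition 9.** *Let $d=z-\lambda$ with $0<\lambda<1$, so that $\tau=(1+\lambda)/(1-\lambda)$, and let $1<t<\tau$. Put*

$$\kappa=(1+\lambda)\sqrt{\frac{1-t^{-2}}\lambda},\qquad y_0=\sqrt{1-\frac{\kappa^2}4},\qquad S(z)=\sqrt{(1+z)^2-\kappa^2z},\quad S(0)=1.$$

*Then*

$$e^{h_t(z)}=\frac{\kappa^{t-1}(1+\lambda)\,|1+z+tS(z)|}{t\,|1-\lambda z|\,|1+z+S(z)|^t},\qquad H_t=\operatorname{artanh}(ty_0)-t\operatorname{artanh}(y_0).$$

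The proof is given in the Appendix.

## 5 Guarantees for the Infinite Horizon

Equal exponential rates still allow large ratios. We now compare the quantities in (2) more precisely under the condition

$$L\ge\tau b+b^{1/3}\log b.\tag{5}$$

We write $\varepsilon_b$ for quantities that tend to zero faster than every power of $b$, uniformly in $L$ and $K$. Let

$$\ell=\lceil b^{1/3}(\log b)^{3/4}\rceil,\qquad k=\lceil\tau b\rceil+\ell.$$

For large $b$, condition (5) gives $k+\ell<L$ and $L-k=(1-o(1))(L-\tau b)$. The following tail estimate is a coarse version, for general $\varphi$, of those in [11].

**Lemma 10.** **(i)** *For $K\in\mathcal K_b$ and $E=G-K$, we have $\sum_{j>k}\|e_j\|\le\varepsilon_b\|E\|_\infty$.*

**(ii)** *Let $f$ be analytic and bounded by one on a fixed annulus $1\le|z|\le\rho$. Then the norms of the coefficients of $z^j$, $j>k$, in $\varphi^bf$ sum to at most $\varepsilon_b$.*

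**Proof.** Near $x=0$, the function $\log|\varphi(e^{x+i\omega})|$ is smooth and odd in $x$. Its derivative at zero is $\delta(e^{i\omega})$, so its modulus is at most $\tau|x|+C|x|^3$. Take $x=(\log b/b)^{1/3}$. Then $|\varphi|^{\pm b}\le b^Ce^{\tau bx}$ on $|z|=e^{\pm x}$.

For (i), write $E=F/(\varphi^b\chi)$ and note that $\|F\|\le C\|E\|_\infty$ in $\mathbb D$. Cauchy's estimate on $|z|=e^{-x}$ gives $\|e_j\|\le Cb^Ce^{(\tau b-j)x}\|E\|_\infty$. We sum over $j>k$ and use $\ell x\ge(\log b)^{13/12}$. Part (ii) follows in the same way on $|z|=e^x$. $\square$

### 5.1 Multivariable Systems

**Theorem 11.** *Let Assumption 1 and (5) hold. For all sufficiently large $b$,*

$$\gamma_{b,L}\le\gamma_b\le(1+Cb^{-2})\,\gamma_{b,L}.\tag{6}$$

*Moreover, as $b\to\infty$, uniformly in $L$ and $K\in\mathcal K_b$,*

$$\|G-K\|_\infty\le\frac{1+o(1)}{\sqrt{1-\tau b/L}}\,\|T_L(G-K)\|.\tag{7}$$

The proof of (7) uses a de la Vallée Poussin mean. For (6), we compare both radii with a Hankel norm, as in the Carathéodory–Fejér method of polynomial approximation [13].

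**Proof.** *Step 1: proof of (7).* Fix $z_0\in\mathbb T$ and unit vectors $x,x'$. Apply $T_L(E)$ to the input that equals $z_0^jx$ for $j<L-k$ and vanishes afterwards. The inner product of the output with $(z_0^jx')_{j<L}$ is

$$\sum_{j<L}\min(L-k,L-j)\,z_0^{-j}\,x'^*e_jx.$$

The weights equal $L-k$ for $j\le k$. By Lem. 10(i),

$$(L-k)\big(\|E(z_0)\|-\varepsilon_b\|E\|_\infty\big)\le\sqrt{L(L-k)}\,\|T_L(E)\|.$$

Maximizing over $z_0$ proves (7). In particular, $\|E\|_\infty\le C\sqrt b\,\|T_L(E)\|$.

*Step 2: a Hankel operator.* The function $W_b=P_-(\varphi^bG)$ lies in the fixed finite-dimensional space $\mathcal W=\{N/\chi:\deg N<n\}$. It is nonzero by Assumption 1. The function $d^bG-(d^\#)^bW_b$ has no finite poles and is $O(z^{qb})$. Hence $\varphi^bG-W_b\in\varphi^b\mathcal K_b$, and

$$\{\varphi^b(G-K):K\in\mathcal K_b\}=W_b+\varphi^b\mathcal K_b.\tag{8}$$

The entries of $\varphi^b\mathcal K_b$ are exactly the functions in $H^2\ominus z\varphi^bH^2$ with real coefficients.

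Let $\sigma_b$ be the norm of the Hankel operator $\xi\mapsto P_-(W_b\xi)$ on vector-valued $H^2$. Choose unit vectors $\xi,\eta$ with $P_-(W_b\xi)=\sigma_b\eta$. The entries of $\xi$ lie in $H^2\ominus\chi H^2$, and those of $\eta$ are strictly proper with denominator $\chi$. These are fixed finite-dimensional spaces of functions analytic near $\mathbb T$, and the Hankel norm is a norm on $\mathcal W$. Therefore $W_b/\sigma_b$, $\xi$ and $\eta$ are bounded on a fixed annulus around $\mathbb T$, uniformly in $b$.

*Step 3: lower bound.* By (8), $P_-(\varphi^bE\xi)=\sigma_b\eta$ for every center. In particular, $\sigma_b\le\|E\|_\infty$. Let $u=z^\ell\varphi^b\xi$. By Lem. 10(ii), truncating $u$ to degree less than $L$ changes it by at most $\varepsilon_b$. Hence (1) gives

$$\|P_+(Eu)\|_2\le\|T_L(E)\|+\varepsilon_b\|E\|_\infty.$$

Also, $\|P_-(Eu)\|_2=\sigma_b\|P_-(z^\ell\eta)\|_2\le\varepsilon_b\sigma_b$. With Step 1, we obtain

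$$\sigma_b\le\|\varphi^bE\xi\|_2\le(1+\varepsilon_b)\|T_L(E)\|.\tag{9}$$

*Step 4: upper bound.* Let $\mu=\max_{|z|=2}|1/\varphi|<1$, and fix $\alpha>0$ with $2^\alpha\mu<1$. Let $Q_1$ be a real matrix polynomial of degree at most $\alpha b$. It differs from its orthogonal projection onto $\varphi^b\mathcal K_b$ by $z\varphi^bP_+(z^{-1}\varphi^{-b}Q_1)$. Cauchy's estimate on $|z|=2$ bounds this difference on $\mathbb T$ by $C(2^\alpha\mu)^b\|Q_1\|_\infty$. Thus (8) gives

$$\gamma_b\le\|W_b+Q_1\|_\infty+\varepsilon_b\|Q_1\|_\infty.\tag{10}$$

By Nehari's theorem (Thm. A.2), there is a bounded analytic $Q_0$ on $\mathbb D$ with real coefficients and $\|W_b+Q_0\|_\infty=\sigma_b$. Let $J$ be a Jackson kernel of degree at most $\alpha b$ that is even and nonnegative, with mean one and second moment $O(b^{-2})$. The convolution $Q_1=J*Q_0$ is a polynomial with $\|Q_1\|_\infty\le C\sigma_b$. Since $W_b/\sigma_b$ has uniformly bounded second derivatives,

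$$\|W_b+Q_1\|_\infty\le\|J*(W_b+Q_0)\|_\infty+\|W_b-J*W_b\|_\infty\le(1+Cb^{-2})\sigma_b.$$

Combining this with (9) and (10) proves (6). $\square$

Together, Prop. 8 and Thm. 11 locate the transition of the radius at $L=\tau b+O(\sqrt b\log b)$ for every system satisfying Assumption 1.

### 5.2 SISO Systems

For SISO systems with a gap in the Hankel singular values, the factor in (7) is not needed at the optimum. Let $\sigma_b'$ be the second singular value of the Hankel operator of $W_b$.

**Theorem 12.** *Let $m=p=1$, and let Assumption 1 and (5) hold. Let $b\to\infty$ along a sequence on which $\sigma_b'\le\vartheta\sigma_b$ for a fixed $\vartheta<1$. Then every optimal center satisfies*

$$\Gamma_{b,L}\le(1+\varepsilon_b)\,\gamma_{b,L}.$$

*The gap condition holds for all large $b$ if $r$ is attained at only one pole and this pole is simple.*

**Proof.** We keep the notation of the previous proof. Equality holds throughout in

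$$\sigma_b=\|P_-((W_b+Q_0)\xi)\|_2\le\|(W_b+Q_0)\xi\|_2\le\sigma_b.$$

Hence $(W_b+Q_0)\xi=\sigma_b\eta$, and $|\xi|=|\eta|$ on $\mathbb T$.

A standard argument [14] shows that $\xi$ has no zero $z_0\in\overline{\mathbb D}$. Otherwise $\xi/(z-z_0)\in H^2$, while $\eta/(z-z_0)$ is strictly proper with all poles in $\mathbb D$. Then $\xi/(z-z_0)$ would be a second, independent maximizing vector.

Consider all pairs $(W,\xi)$ in which $W\in\mathcal W$ has Hankel norm one and second singular value at most $\vartheta$, and $\xi$ is a unit maximizing vector. These pairs form a compact set. Consequently, $|\xi|\ge c$ on a fixed disk $|z|\le\rho$ with $\rho>1$. On such a disk, $Q_0=-P_+(W_b\xi)/\xi$ is analytic and bounded by $C\sigma_b$. Inserting its Taylor polynomial of degree $\lfloor\alpha b\rfloor$ into (10) gives $\gamma_b\le(1+\varepsilon_b)\sigma_b$.

Now let $E=G-K_{b,L}$, and write $\varphi^bE\xi=\sigma_b\eta+f$ with $f\in H^2$. By (2), (9) and orthogonality, $\|f\|_2\le\varepsilon_b\sigma_b$. The moduli of the first $k+1$ coefficients of $f$ sum to at most $\sqrt{k+1}\,\|f\|_2$. By Lem. 10(ii), applied to a multiple of $E\xi$, the remaining ones sum to at most $\varepsilon_b\|E\|_\infty$. Since $\|E\|_\infty\le C\sqrt b\,\sigma_b$, we obtain $\|f\|_\infty\le\varepsilon_b\sigma_b$.

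Dividing by $|\xi|=|\eta|\ge c$ yields $\|E\|_\infty\le(1+\varepsilon_b)\sigma_b$, and (9) proves the claim.

Finally, if a single simple pole $a$ attains $r$, then $\varphi(a)^{-b}W_b$ converges to a nonzero multiple of $1/(z-a)$. The limit has a Hankel operator of rank one, so $\sigma_b'/\sigma_b\to0$. $\square$

**Remark 13.** Thm. 12 fails for multivariable systems. Let $d=z$, $L=2b$ and $G=\operatorname{diag}(G_1,0)$ with $G_1=1/(z-\frac12)$. Any second diagonal entry with finite-horizon gain $\gamma_{b,L}$ completes an optimal center of $G_1$ to one of $G$. Since $\|T_{2b}(1+z^{-b})\|=(1+\sqrt5)/2$, a multiple of $1+z^{-b}$ gives $\Gamma_{b,L}\ge(\sqrt5-1)\gamma_{b,L}$.

## 6 Example

Consider the unit delay $G(z)=z^{-1}$ with the basis $1,(z+0.8)^{-1},\dots,(z+0.8)^{-b}$ from [4]. Here $\tau=9$ and $r=0.8$. The table evaluates the formulas of Thm. 5 and Prop. 9.

| $\lim L/b$ | 2 | 3 | 5 | 7 | $\ge9$ |
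|---|---|---|---|---|---|
| computed radius, $\lim\gamma_{b,L}^{1/b}$ | 0.680 | 0.741 | 0.784 | 0.797 | 0.800 |
| true error, $\lim\Gamma_{b,L}^{1/b}$ | 2.378 | 1.709 | 1.130 | 0.891 | 0.800 |

With five time steps per basis function, the computed radius decays at almost the correct rate, yet every optimal center diverges.

The extreme case $L=b+1$ can be checked by hand. The error of the optimal center is $0.8^b/(z(z+0.8)^b)$, so $\gamma_{b,L}=0$ and $\Gamma_{b,L}=4^b$.

The experiments with this basis in [4] use $b\le3$ and a horizon near 200, which is far above $9b$.

## 7 Conclusion and Outlook

For a fixed stable system outside the model class, a horizon $L$ asymptotically supports $L/\tau$ repetitions of the basis poles. Beyond this ratio, the optimization understates the radius and moves the center away from the system, at the rates of Thm. 5. Since $\tau$ depends only on the basis, the threshold can be computed before any experiment.

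The results assume noise-free data, and the value of $b$ from which the guarantees apply depends on the system. The ratio $\gamma_{b,L}/\gamma_b$ between $L=\tau b-\sqrt b\log b$ and $L=\tau b+b^{1/3}\log b$ remains to be determined.

## References

[1] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 11, 1966.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor. A note on persistency of excitation. *Systems Control Lett.*, 54, 2005.

[3] A. Romer, J. Berberich, J. Köhler, F. Allgöwer. One-shot verification of dissipativity properties from input-output data. *IEEE Control Syst. Lett.*, 3, 2019.

[4] A. Koch, J. Berberich, J. Köhler, F. Allgöwer. Determining optimal input-output properties: A data-driven approach. arXiv preprint, 2020; *Automatica*, 134, 2021.

[5] A. Böttcher, S. M. Grudsky. *Toeplitz Matrices, Asymptotic Linear Algebra, and Functional Analysis*. Birkhäuser, 2000.

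[6] S. Tu, R. Boczar, B. Recht. On the approximation of Toeplitz operators for nonparametric $\mathcal H_\infty$-norm estimation. arXiv:1709.10203.

[7] A. Koch, J. Berberich, F. Allgöwer. Provably robust verification of dissipativity properties from data. *IEEE Trans. Automat. Control*, 67, 2022.

[8] H. J. van Waarde, J. Coulson, A. Padoan. From time series to dissipativity of linear systems with dynamic supply rates. arXiv:2602.13654.

[9] P. S. C. Heuberger, P. M. J. Van den Hof, B. Wahlberg, editors. *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[10] J. Li, Y. Lu, Y. Mo, J. Chen. Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection. arXiv:2512.21096.

[11] A. Borichev, K. Fouchet, R. Zarouf. On the Fourier coefficients of powers of a Blaschke factor and strongly annular functions. arXiv:2107.00405.

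[12] L. Santilli, M. Tierz. Exact equivalences and phase discrepancies between random matrix ensembles. arXiv:2003.10475.

[13] L. N. Trefethen. Near-circularity of the error curve in complex Chebyshev approximation. *J. Approx. Theory*, 31, 1981.

[14] V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

[15] J. Siciak. Extremal plurisubharmonic functions in $\mathbb C^N$. *Ann. Polon. Math.*, 39, 1981.

[16] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

## A Appendix

We state the two classical theorems used above and then prove Prop. 9.

**Theorem A.1** ([15,16]). *Let $Q:\mathbb T\to\mathbb R$ be continuous. Among the subharmonic functions on $\mathbb C$ that are at most $Q$ on $\mathbb T$ and at most $\log|z|+O(1)$ at infinity, there is a largest one, $V_Q$. It is continuous, harmonic off $\mathbb T$, and equal to $\log|z|+O(1)$ at infinity. With*

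$$\Phi_k(z)=\max\{|s(z)|:\ \deg s\le k,\ |s|\le e^{kQ}\text{ on }\mathbb T\},$$

*one has $k^{-1}\log\Phi_k\to V_Q$ pointwise.*

The convergence is uniform on $\overline{\mathbb D}$. Indeed, $\Phi_k$ is continuous, $\Phi_k\le e^{kV_Q}$ and $\Phi_{j+k}\ge\Phi_j\Phi_k$. Given $\epsilon>0$, a finite cover and a common multiple of the indices give one $k_0$ with $\Phi_{k_0}\ge e^{k_0(V_Q-\epsilon)}$ on $\overline{\mathbb D}$. Then use $\Phi_{jk_0+i}\ge\Phi_{k_0}^je^{i\min Q}$ for $0\le i<k_0$.

**Theorem A.2** (Nehari, matrix version; see [14]). *For a bounded matrix function $W$ on $\mathbb T$, the norm of $\xi\mapsto P_-(W\xi)$ on $H^2$ equals the minimum of $\|W+Q_0\|_\infty$ over bounded analytic $Q_0$ on $\mathbb D$.*

If $W$ has real coefficients, averaging $Q_0(z)$ with $\overline{Q_0(\bar z)}$ gives a minimizer with real coefficients.

**Proof of Prop. 9.** Since $1<t<\tau$, we can write $\kappa=2\cos(\theta/2)$ with $0<\theta<\pi$. The zeros of $S^2$ are the endpoints of the arc $\Sigma=\{e^{i\omega}:\theta\le\omega\le2\pi-\theta\}$. Hence $S$ extends analytically to $\mathbb C\setminus\Sigma$. It is positive on $[0,\infty)$ and satisfies $S\sim z$ at infinity. We show that $v_t$ equals

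$$v=t\log|1+z+S|-\log|1+z+tS|-\log\frac{\kappa^{t-1}(1+\lambda)}t.$$

Direct expansion gives

$$(1+z)^2-S^2=\kappa^2z,\qquad(1+z)^2-t^2S^2=\frac{t^2-1}\lambda(z-\lambda)(1-\lambda z).\tag{11}$$

The arguments of the first two logarithms in $v$ can thus vanish only at $0$, $\lambda$ or $1/\lambda$, and there they are positive. So $v$ is harmonic off $\Sigma$, and $v=(t-1)\log|z|+O(1)$ at infinity.

Put $y=S/(1+z)$. The value $y^2=1-\kappa^2z/(1+z)^2$ lies in $(-\infty,0]$ exactly for $z\in\Sigma\setminus\{-1\}$. Therefore $\operatorname{Re}y>0$ off $\Sigma$, and the boundary values of $y$ are imaginary. The sign change of $S$ across $\Sigma$ then leaves $v$ unchanged, so $v$ is continuous on $\mathbb C$. Near $\mathbb T$, (11) yields

$$v=\frac t2\log|z|-\frac12\log|(z-\lambda)(1-\lambda z)|-\psi(y),\qquad\psi(y)=\frac12\log\left|\frac{1+ty}{1-ty}\right|-\frac t2\log\left|\frac{1+y}{1-y}\right|.$$

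The first two terms are harmonic near $\mathbb T$ and sum to $-\log|d|$ on $\mathbb T$.

The function $\psi$ vanishes on the imaginary axis. At $y=ix$ with real $x\ne0$, its derivative in the real direction is

$$\frac t{1+t^2x^2}-\frac t{1+x^2}<0.$$

Thus $-\psi(y)$ vanishes on $\Sigma$ and is nonnegative near every point of $\Sigma$ other than $-1$ and the endpoints. This gives the sub-mean-value inequality at those points. The three exceptional points are removable by continuity, so $v$ is subharmonic on $\mathbb C$.

On $\mathbb T\setminus\Sigma$, the variable $y$ ranges over $(0,y_0]$, and $t^2y_0^2=(\tau^2-t^2)/(\tau^2-1)<1$. On this interval, $\psi$ is positive and increasing. Hence $v\le-\log|d|$ on $\mathbb T$, with equality on $\Sigma$.

Finally, let $\tilde v$ be any competitor in the definition of $v_t$. Then $\tilde v-v$ is subharmonic off $\Sigma$, bounded above, and nonpositive on $\Sigma$. The maximum principle gives $\tilde v\le v$, so $v=v_t$. This proves the formula for $h_t$. Since $h_t$ vanishes on $\Sigma$ and equals $\psi(y)$ on $\mathbb T\setminus\Sigma$, we also obtain $H_t=\psi(y_0)$. $\square$
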